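\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{rexample}{Running Example Part}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
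\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\area}{\operatorname{area}}

\begin{document}

\title{The domain of attraction of planar switching systems is uncomputable\\ when the equilibrium lies at a non-convex corner of the constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the domain of attraction of asymptotically stable discrete-time linear systems under arbitrary switching, when the equilibrium lies on the boundary of the constraint set. First, we fix any compact planar constraint set with a re-entrant corner at the origin. We show that there is a single finite set of invertible, contractive, rational $2\times2$ matrices whose domain of attraction has an undecidable membership problem. If two modes of rank one are allowed, no algorithm can tell whether the domain of attraction is the origin alone or fills all but a prescribed small area of the constraint set, and termination of backward reachability is undecidable. Next, we classify polyhedral constraints with rational vertices. For a simple polygon, the domain of attraction is computable exactly when the origin is not a reflex vertex. For a finite union of full-dimensional polytopes in dimension three or more, it is computable exactly when the origin is an interior point. The proof simulates a counter machine on the projective line so that every incorrect switching signal stays out of a fixed open sector.
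\end{abstract}

\section{Introduction}

A stable system can be operated safely only from those initial states whose trajectories never violate the constraints. These states form the maximal admissible invariant set, which is also the domain of attraction of the constrained system. For linear dynamics and polytopic constraints with the origin in their interior, this set is obtained from finitely many pre-images of the constraints \cite{GT,BM}.

Athanasopoulos and Jungers \cite{AJ} extended this exact computation to switching systems with non-convex, semi-algebraic constraints, by using the Veronese lifting to make the constraints polyhedral. Related algorithms appear in \cite{WJO}. The results of \cite{AJ} again need the origin to be an interior point. The authors call this assumption technical, and note that its removal is unresolved even for polyhedra, see also \cite{BO}. The excluded case is a natural one. An optimal operating point often makes a constraint active, and a target position may touch an obstacle.

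In this paper we show that the assumption cannot be removed, already in the plane. Suppose that the constraint set has a re-entrant corner at the origin, as does a square with one quadrant removed. Then membership in the domain of attraction is undecidable for one fixed system, whose modes are invertible, rational and of norm at most $1/2$ (Theorem~\ref{th:member}). Approximation is impossible as well. With two further modes of rank one, no algorithm distinguishes a domain of attraction equal to $\{0\}$ from one that fills almost the whole constraint set (Theorem~\ref{th:gap}). In particular, there are planar systems with a large domain of attraction in which no semi-algebraic admissible invariant set contains a nonzero point (Corollary~\ref{cor:cert}).

Non-convexity at the equilibrium is the cause. For polygonal constraints that are convex near the origin, the domain of attraction is computable, even when the usual iteration does not stop (Theorem~\ref{th:convex}). In higher dimensions the Veronese lifting turns the planar corner into a linear constraint, and convexity no longer helps (Theorem~\ref{th:lift}). Table~\ref{table1} gives the resulting classification.

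\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}\hline
\textbf{Constraint set} & \textbf{Position of the origin} & \textbf{Membership}\\ \hline
simple polygon in $\R^2$ & interior, edge or convex vertex & decidable\\
 & reflex vertex & undecidable\\ \hline
finite union of full-dimensional & interior & decidable\\
polytopes in $\R^n$, $n\ge3$ & boundary & undecidable\\ \hline
\end{tabular}
\caption{Membership in the domain of attraction of stable switching systems with rational data. Each row holds for every individual constraint set of that type. The interior cases are classical.}
\label{table1}
\end{table}

It is useful to separate these results from earlier undecidability theorems. In sufficiently high dimension, undecidability with a linear constraint through the origin follows from the emptiness problem for probabilistic automata \cite{BC}, for which seven states suffice \cite{Rote}. The existence of polyhedral invariants is undecidable for guarded programs with six variables \cite{Monniaux}. Our systems have no guards: every mode can be applied at every state. On the positive side, half-space reachability is decidable for matrices in $\mathrm{GL}(2,\Z)$ \cite{COSW}.

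The closest work is the recent proof by Quartz, Shevchenko, De Sterck and Liu \cite{QSDL} that mortality of $2\times2$ integer matrices is undecidable. As in that proof, we represent a configuration by a line through the origin and make the matrices detect their own misuse. There, a wrong step is recorded by a prime factor in the denominator of the slope. This prevents a trajectory from hitting one given line, but does not by itself say where the trajectory goes. A closed constraint is violated on an \emph{open} set, so we must control the real position of every incorrect trajectory at all times. Our simulation rests on a different mechanism. An integer $m$ is stored as the depth of one digit in a base $B$ expansion. To multiply or divide $m$, the switching signal guesses further digits, and taking a reciprocal reveals whether they are equally spaced. Every wrong guess changes a leading digit.

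Section~\ref{sec2} contains the setting. In section~\ref{sec3} we construct the simulation, and in section~\ref{sec4} we apply it to the maximal admissible invariant set. Two examples are given in section~\ref{sec5} and conclusions in section~\ref{sec6}.

\section{Preliminaries}\label{sec2}

\subsection{Notation}

Norms are Euclidean, and $\cB_r$ is the closed ball of radius $r$ about the origin. A cone is a set invariant under multiplication by positive scalars. We identify the line spanned by $x\in\R^2\setminus\{0\}$ with its \emph{direction} $x_1/x_2\in\PP:=\R\cup\{\infty\}$. Invertible matrices act on $\PP$ as M\"obius maps $y\mapsto(ay+b)/(cy+d)$. All M\"obius maps below have rational coefficients. Any three distinct points of $\Q\cup\{\infty\}$ can be sent to any three others by such a map. A power of $B$ is a number $B^j$ with $j\in\Z$.

\subsection{Setting and problem formulation}

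For a finite set $\cA=\{A_1,\dots,A_M\}\subset\Q^{n\times n}$, we consider
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad x(t)\in\cX,\quad t\ge0,
\end{equation}
where the switching signal $\sigma$ is arbitrary.

\begin{assumption}\label{as1}
The System \eqref{eq:sys} is asymptotically stable, that is, the joint spectral radius of $\cA$ is less than one.
\end{assumption}

\begin{assumption}\label{as2}
The set $\cX\subset\R^n$ is compact and contains the origin, possibly on its boundary.
\end{assumption}

\begin{definition}
A set $\cS\subseteq\cX$ is \emph{admissible invariant} if $A\cS\subseteq\cS$ for all $A\in\cA$. The largest such set is denoted by $\cM$.
\end{definition}

Under Assumption~\ref{as1}, $\cM$ is the domain of attraction of the constrained system. The backward reachability sequence is
\begin{equation}\label{eq:seq}
\cS_0:=\cX,\qquad \cS_{t+1}:=\{x\in\cX: Ax\in\cS_t\ \text{ for all }A\in\cA\}.
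\end{equation}
Thus $\cS_t$ consists of the states that cannot leave $\cX$ within $t$ steps, and $\cM=\bigcap_t\cS_t$. The sequence \emph{terminates} if $\cS_{t+1}=\cS_t$ for some $t$, in which case $\cS_t=\cM$.

\begin{definition}\label{def:corner}
A set $\cX\subset\R^2$ has a \emph{re-entrant corner} at the origin if there are $r_0>0$ and nonempty open cones $\cK_{\rm in}=-\cK_{\rm in}$ and $\cK_{\rm out}$ such that
\[
\cK_{\rm in}\cap\cB_{r_0}\subseteq\cX,\qquad \cK_{\rm out}\cap\cB_{r_0}\cap\cX=\emptyset .
\]
\end{definition}

This covers every corner, straight or curved, whose interior angle lies strictly between $\pi$ and $2\pi$. It also covers the set $\{x: x_1^2+x_2^2\le1,\ x_1x_2\le0\}$.

The problem is to determine for which sets $\cX$ one can compute $\cM$ from $\cA$. The weakest form of exact computation is the \emph{membership problem}: given $\cA$ and a rational $x$, decide whether $x\in\cM$.

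\subsection{Register machines}

A \emph{register machine} has finitely many locations and one register holding an integer $m\ge1$. It has finitely many instructions $(q,k,l,\varrho,q')$, where $q,q'$ are locations, $k,l\ge1$ are integers and $\varrho\in\{1,\dots,6\}$. The instruction is \emph{enabled} at $m$ if
\[
l\mid m\qquad\text{and}\qquad km/l\equiv\varrho\pmod 6 .
\]
It then takes $(q,m)$ to $(q',km/l)$.

Following Minsky \cite[Ch.~14]{Minsky}, two counters $a,b$ are stored as $m=2^a3^b$. Increments use $(k,l)=(2,1),(3,1)$ and decrements use $(1,2),(1,3)$, each with all six values of $\varrho$. Zero tests use $(1,1)$ with $\varrho$ not divisible by $2$, respectively by $3$. There is a two-counter machine for which halting from given initial counter values is undecidable \cite[Ch.~14]{Minsky}, and it can be made to empty its counters before halting. We fix the corresponding register machine for the rest of the paper. Its \emph{inputs} are the numbers $2^a3^b$.

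\begin{fact}\label{fact:machine}
The machine has an initial location $q_0$ and a final location $q_f$. The set $\cH$ of inputs $m$ for which it reaches $q_f$ from $(q_0,m)$ is recursively enumerable and undecidable. For $m\in\cH$ it halts at $(q_f,1)$.
\end{fact}

The halting times of the inputs in $\cH$ are unbounded, since otherwise $\cH$ would be decidable.

\section{Simulation of a register machine on the projective line}\label{sec3}

We first simulate one instruction by M\"obius maps applied in a prescribed order. We then remove the need to prescribe the order.

\subsection{Encoding the register}

Let $B$ be a large integer and $\delta:=B^{-1/2}$. In this section a \emph{constant} depends on the machine only. It does not depend on $B$, on the register, or on the exponents chosen below. The same holds for the constants in $O(\cdot)$, and all statements are made for $B$ larger than a suitable constant.

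We call $y\in\PP$ \emph{large} if $y=\infty$ or $|y|\ge1/\delta$. We say that $y$ is \emph{away from} $c\in\R$ if $y=\infty$ or $|y-c|$ is bounded below by a positive constant. We write $y\approx aB^j$ if $y=aB^j(1+O(\delta))$, where $j\in\Z$ and the \emph{leading coefficient} $a$ belongs to a finite set of nonzero constants. The following properties are immediate.

\begin{fact}\label{fact:est}
Let $c$ be a real constant.
\begin{enumerate}
\item[(i)] A large value is away from $c$. If $y\approx aB^j$ and $c\ne0$, then $y$ is away from $c$ unless $(a,j)=(c,0)$. If $y\approx aB^j$ with $j\ge1$, then $y$ is large and $y+c\approx aB^j$.
\item[(ii)] Let $\mu$ be a M\"obius map with constant coefficients and $\mu(c)=0$. If $y$ is away from $c$ and $e\ge1$, then $B^e\mu(y)$ is large.
\item[(iii)] Consider a sum of boundedly many powers of $B$ with bounded integer coefficients, and collect equal powers. If a nonzero term remains and $aB^j$ is the highest one, then the sum equals $aB^j(1+O(1/B))$.
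\end{enumerate}
\end{fact}

The register value $m$ is represented by
\[
v_m:=\frac{1}{1+2B^{-m}} .
\]
Let $\bar K$ be the largest value of $k+l$ over all instructions, and let $\Lambda$ be the set of nonzero integer multiples of $2^{-\bar K-1}$ in $[-2,2]$.

\begin{definition}
The set $\cF$ of \emph{failed} values consists of the large values and the numbers $aB^j(1+\theta)$ with $a\in\Lambda$, $j\in\Z$, $|\theta|\le\delta$ and $(a,j)\ne(1,0)$.
\end{definition}

Failed values are away from $1$. We can therefore fix a rational constant $\gamma\in(0,1/4)$ such that
\[
\cT:=(1-\gamma,1+\gamma)
\]
contains every $v_m$ and is disjoint from $\cF$.

\subsection{Simulating one instruction}

A \emph{stage} is a family of maps $y\mapsto B^e\mu(y)$, where $\mu$ is a fixed M\"obius map and the integer exponent $e$ may be chosen. We write $U[\mu]$ when any $e\ge1$ is admissible, and $D$ for the stage $y\mapsto B^ey$ with $e\le-1$. Stages are listed in the order in which they are applied.

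For $\kappa\in\{1,2,4,\dots\}$ and integers $c_1,\dots,c_d$, $d\ge0$, the \emph{writing block} $W(\kappa;c_1,\dots,c_d)$ is
\[
U[\mu_\kappa],\ U[y+c_1],\ \dots,\ U[y+c_d],\ D,\qquad\text{where}\quad \mu_\kappa(y):=11-\kappa+\frac{\kappa}{y}.
\]
Its output is
\begin{equation}\label{eq:write}
\lambda\Big(\mu_\kappa(y)+\sum_{i=1}^d c_iw_i\Big),
\end{equation}
where $\lambda$ and $1>w_1>\dots>w_d$ are powers of $B$. Indeed, $1/w_i$ is the product of the first $i$ factors $B^e$, and $\lambda$ is the product of all of them. Every such sequence $w_i$ can be obtained together with $\lambda=1$. The number $11$ is chosen because $11$ and all the numbers $11-\kappa$ have an odd prime factor.

\begin{lemma}\label{lem:write}
If the input of a writing block is failed, then there is a rational $b\notin\{0,11\}$ such that the output of each of its stages is $\approx bB^j$ for some $j$. In particular, the output of the block is away from $11$.
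\end{lemma}

\begin{proof}
If the input $y$ is large, then $\mu_\kappa(y)\approx b:=11-\kappa$. Otherwise $y\approx aB^j$ with $a\in\Lambda$ and $j\le0$. If $j<0$, then $\mu_\kappa(y)\approx bB^{-j}$ with $b:=\kappa/a$. Here $b\neq11$, because the denominator of $a$ is a power of two. If $j=0$, then $\mu_\kappa(y)=b+O(\delta)$ with $b:=11-\kappa+\kappa/a$. Here $b\ne11$ because $a\ne1$, and $b\neq0$ because $\kappa/(\kappa-11)\notin\Lambda$.

In each case the first stage outputs a value $\approx bB^{j'}$ with $j'\ge1$. By Fact~\ref{fact:est}(i), the remaining stages preserve the leading coefficient.
\end{proof}

Consider an instruction $(q,k,l,\varrho,q')$ and let $K:=k+l$. Its \emph{chain} consists of the following steps.
\begin{enumerate}
\item The block $W\big(2^{l-1};\ 2^j \text{ for } j=1,\dots,K,\ j\ne l\big)$.
\item The stages $U\Big[\dfrac{y-11}{2(y-10)}\Big]$ and $U\Big[\dfrac{1-y}{2^K}\Big]$.
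\item The block $W\big(1;\ -2^j\text{ for } l<j<K\big)$.
\item The stages $U[y-\beta_0],\dots,U[y-\beta_{l-1}]$, where $\beta_0:=11$ and $\beta_i:=2^i$ for $i\ge1$.
\item The stage $U\Big[\dfrac{y-\beta_l}{2(y-\beta_l)+2^K}\Big]$, restricted to exponents $e\equiv\varrho\pmod6$.
\end{enumerate}
The intended computation is as follows, with $s=B^{-m/l}$. Step~1 completes the digit at $s^l$ to the geometric progression $\sum_{j\le K}(2s)^j$, and Step~2 verifies the progression without destroying it. Step~3 erases the digits between $s^l$ and $s^K$. Steps~4 and~5 extract the remaining gap $s^k$.

\begin{proposition}\label{prop:chain}
For every admissible choice of exponents, the chain has the following properties.
\begin{enumerate}
\item[(i)] If the input is failed, then the output is large.
\item[(ii)] If the input is $v_m$, then either the output is failed, or the instruction is enabled at $m$ and the output is $v_{km/l}$.
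\item[(iii)] In both cases, the output of every stage is large or is $\approx aB^j$ with $a$ rational.
\end{enumerate}
Moreover, if the instruction is enabled at $m$, then some choice of exponents takes $v_m$ to $v_{km/l}$.
\end{proposition}

\begin{proof}
We begin with the propagation of failures. Every map $\mu$ outside the writing blocks has a finite zero. By Fact~\ref{fact:est}, these stages take large values to large values. The stage following a writing block has its zero at $11$. By Lemma~\ref{lem:write}, it outputs a large value whenever the input of the block is failed. This proves (i), and (iii) for failed inputs. It also shows that (ii) and (iii) need no further proof once Step~2 outputs a failed value, or a stage outside the writing blocks outputs a large one.

Now let the input be $v_m$. The estimates below come from Fact~\ref{fact:est}(iii). Their leading coefficients are rational, which gives (iii). Their relative errors are $O(1/B)$, hence at most $\delta$.

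\emph{Step 1.} We have $\mu_{2^{l-1}}(v_m)=11+2^lB^{-m}$, so each stage of the block has leading coefficient $11$. By \eqref{eq:write}, the output is $\lambda(10+p)$, where
\[
p=1+\sum_{j=1}^K2^jr_j,\qquad r_l=B^{-m},
\]
and all $r_j<1$ are powers of $B$. If $\lambda\ne1$, the next stage outputs a large value. So assume $\lambda=1$.

\emph{Step 2.} The first stage outputs $B^e(p-1)/(2p)$. Its leading coefficient is the sum of $2^{j-1}$ over those $j$ for which $r_j$ is maximal. The value is therefore away from $1$, and the second stage outputs a large value, unless $r_1$ is the unique maximum and $B^er_1=1$. In the remaining case, the second stage outputs
\begin{equation}\label{eq:check}
\frac{B^{e'}E}{2^{K+1}r_1p},\qquad
E:=2r_1p-(p-1)=2^{K+1}r_1r_K+\sum_{j=2}^K2^j(r_1r_{j-1}-r_j).
\end{equation}
The coefficient in $E$ of a power $\tau$ of $B$ is $\sum_{j\in P_\tau}2^j-\sum_{j\in N_\tau}2^j$, where
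\[
P_\tau:=\{2\le j\le K+1: r_1r_{j-1}=\tau\},\qquad N_\tau:=\{2\le j\le K: r_j=\tau\}.
\]
These coefficients have modulus less than $2^{K+2}$. They sum to $2^{K+1}$, so they do not all vanish. Hence \eqref{eq:check} has its leading coefficient in $\Lambda$, and it is failed unless the leading coefficient of $E$ is $2^{K+1}$.

Assume the latter. By uniqueness of binary expansions, the coefficient of $\tau$ is $0$ only if $P_\tau=N_\tau$, and it is $2^{K+1}$ only if $P_\tau=N_\tau\cup\{K+1\}$. So the leading power is $r_1r_K$, and $N_\tau\subseteq P_\tau$ for all $\tau\ge r_1r_K$. In other words,
\[
r_j\ge r_1r_K\ \Longrightarrow\ r_j=r_1r_{j-1},\qquad 2\le j\le K .
\]
The premise holds for $j=K$, and the conclusion for $j$ implies the premise for $j-1$. Consequently $r_j=s^j$ for all $j$, where $s:=r_1$. In particular $B^{-m}=s^l$, so $l$ divides $m$. Now $E=(2s)^{K+1}$, and \eqref{eq:check} equals $B^{e'}s^K/p$. This is failed unless it equals $1/p$, which we assume from now on.

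\emph{Step 3.} We have $\mu_1(1/p)=10+p$, so each stage again has leading coefficient $11$. The output is $\lambda Y$, where
\[
Y=11+\sum_{j=1}^K2^js^j-\sum_{l<j<K}2^jw_j
\]
and the $w_j<1$ are powers of $B$. Collect equal powers to write $Y=\sum_{i=0}^da_i\tau_i$, with $1=\tau_0>\dots>\tau_d$ and all $a_i\neq0$. For $1\le j\le l$, the coefficient of $s^j$ is congruent to $2^j$ modulo $2^{l+1}$, so it is nonzero. The coefficient of $s^K$ is positive. Hence $s,\dots,s^l,s^K$ are among the $\tau_i$, and $d\ge l+1$. Also $|a_i|\le2^K$ for $i\ge1$.

\emph{Steps 4 and 5.} Let $Y_i:=\sum_{j\ge i}a_j\tau_j/\tau_i\approx a_i$. Suppose that the stage with zero $\beta_i$, $0\le i\le l$, receives $\lambda_iY_i$, where $\lambda_i$ is a power of $B$. Its output is large unless $\lambda_i=1$ and $a_i=\beta_i$. In that case $Y_i-\beta_i=(\tau_{i+1}/\tau_i)Y_{i+1}$. By induction, either the output of the chain is large, or $a_i=\beta_i$ for all $i\le l$ and the output is
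\begin{equation}\label{eq:out}
\frac{B^e\Delta}{2\Delta+2^K},\qquad \Delta:=\frac{\tau_{l+1}}{\tau_l}Y_{l+1}=O(1/B).
\end{equation}
The leading coefficient of \eqref{eq:out} is $a_{l+1}/2^K\in\Lambda$, so the output is failed unless $a_{l+1}=2^K$.

Only $s^K$ can have the coefficient $2^K$ in $Y$. Thus $\tau_{l+1}=s^K$, which forces $\tau_i=s^i$ for $i\le l$. The coefficients of $Y$ sum to $11+2+\dots+2^l+2^K=a_0+\dots+a_{l+1}$. All nonzero coefficients of powers below $s^K$ are negative, so there are none. Therefore $\Delta=2^Ks^k$, and \eqref{eq:out} equals $B^{e-km/l}v_{km/l}$. This is failed unless $e=km/l$. Since $e\equiv\varrho\pmod 6$, the instruction is then enabled. This proves (ii) and (iii).

Finally, suppose that the instruction is enabled and let $s=B^{-m/l}$. Take $r_j=s^j$ in Step~1, $w_j=s^j$ in Step~3, and $\lambda=1$ in both. Use the exponents $m/l$ and $Km/l$ in Step~2, $m/l$ throughout Step~4, and $km/l$ in Step~5. The formulas above give the output $v_{km/l}$.
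\end{proof}

\begin{rexample}
We illustrate doubling, $(k,l)=(2,1)$, with $B=10^3$ and $m=1$. Let $p=1.002004008$. The correct exponents give
\[
v_1=\tfrac1{1.002}\ \xrightarrow{\,1\,}\ 11.002004008\ \xrightarrow{\,2\,}\ \tfrac1p\ \xrightarrow{\,3\,}\ 11.002000008\ \xrightarrow{\,4\,}\ 2.000008\ \xrightarrow{\,5\,}\ \tfrac1{1.000002}=v_2 .
\]
\end{rexample}

\begin{rexample}
Suppose that Step~1 misplaces the new digits, at $r_2=10^{-9}$ and $r_3=10^{-12}$. This changes $p$ by about $4\cdot10^{-6}$. However, now $E=4\cdot10^{-6}-4\cdot10^{-9}+16\cdot10^{-15}$. The leading coefficient of \eqref{eq:check} becomes $1/4$ instead of $1$, and no choice of exponent repairs it.
\end{rexample}

\subsection{Passing to arbitrary switching}

We arrange the chains in a finite directed graph whose edges carry M\"obius maps. There is one node for each location, and one for each stage in Steps~1--4 of each chain. The chain of $(q,k,l,\varrho,q')$ starts at the node $q$, and its Step~5 uses the node $q'$. The edge entering a stage from the preceding node carries $y\mapsto B^e\mu(y)$, with the admissible exponent $e$ of least modulus. Each node also has a loop, which carries $y\mapsto B^6y$ at locations, $y\mapsto y/B$ at $D$ stages, and $y\mapsto By$ elsewhere. Paths along a chain then realize exactly its admissible exponents. The value at any point of such a path is the output of the current stage for some admissible exponent.

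Let $z_q:=\sqrt3$ if the node $q$ is a $D$ stage, and $z_q:=\sqrt2$ otherwise. Choose a nonempty open interval $\cI_q\subset(z_q-\delta,z_q+\delta)$ with rational endpoints. We call a pair $(q,y)$ \emph{regular} if it is reached by a path from some $(q_0,v_m)$. We call it \emph{spurious} if it is reached by a nonempty path from some $(q',y')$, where $q'$ is any node and $y'\in\cI_{q'}$. Spurious pairs will describe modes applied out of order.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(i)] If $(q,y)$ is regular or spurious, then $y\notin\cI_q$.
\item[(ii)] If $(q_f,y)$ is spurious, then $y\notin\cT$.
\item[(iii)] If a path of $t$ edges leads from $(q_0,v_m)$ to $(q_f,y)$ with $y\in\cT$, then the machine halts on $m$ within $t$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
A path from $(q_0,v_m)$ consists of loops at $q_0$, which make the value large if there are any, followed by chains, the last of which may be incomplete. Induction with Proposition~\ref{prop:chain} gives (iii). It also shows that every regular value is large or has a rational leading coefficient. Such values are away from $\sqrt2$ and $\sqrt3$, which gives (i) for regular pairs.

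Consider now a nonempty path from $(q',y')$ with $y'\in\cI_{q'}$. At the node entered by its first edge, the values are $B^e\mu(y')\approx bB^e$ with $b:=\mu(z_{q'})$. Here $\mu$ is the identity if that edge is a loop. The number $b$ is irrational. Moreover, $e\le-1$ if the node is a $D$ stage, and $e\ge1$ otherwise. There are three cases.
\begin{itemize}
\item The node is outside the writing blocks. Then the value is large.
\item The node is a $D$ stage. Then the value is $O(1/B)$, hence away from $\sqrt3$ and $11$.
\item The node is a $U$ stage of a writing block. Then $q'$ is not a $D$ stage, so $b\in\Q(\sqrt2)\setminus\Q$. The values stay large, with leading coefficient $b$, until the $D$ stage. There they are $\approx bB^j$, hence away from $\sqrt3$ and $11$.
\end{itemize}
In the last two cases, the stage after the block outputs a large value. From then on, failures propagate as in the proof of Proposition~\ref{prop:chain}: values are large outside the writing blocks and have rational leading coefficients inside them. This proves (i) and (ii).
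\end{proof}

We now fix $B$ large enough for all the statements above. To remove the graph, we give each node its own arc of directions, in the manner of the classical ping-pong argument.

\begin{proposition}\label{prop:main}
Let $\Omega\subset\PP$ be a nonempty open arc and $\omega\notin\Omega$ a rational direction. There exist a finite set $\cG$ of M\"obius maps, a set $\cW\supseteq\PP\setminus\Omega$, and rational directions $\xi_m\in\Omega$ computable from the input $m$, with the following properties.
\begin{enumerate}
\item[(i)] Each $g\in\cG$ maps $\cW$ into $\cW\cap\Omega$, and $\cW\cap\Omega$ contains an arc.
\item[(ii)] If $m\in\cH$, then some composition of maps in $\cG$ takes $\xi_m$ to $\omega$.
\item[(iii)] If the machine does not halt on $m$ within $t$ steps, then every composition of at most $t$ maps in $\cG$ takes $\xi_m$ into $\Omega$.
\end{enumerate}
\end{proposition}

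\begin{proof}
Choose pairwise disjoint closed arcs in $\Omega$ with distinct rational endpoints: an arc $\cD_q$ for each node $q$, and one more arc $\cD_*$. Let $\varphi_q$ be a M\"obius map taking $\PP\setminus\cI_q$ onto $\cD_q$. For each edge from $q_1$ to $q_2$ carrying the map $f$, put
\begin{equation}\label{eq:gen}
\varphi_{q_2}\circ f\circ\varphi_{q_1}^{-1}
\end{equation}
in $\cG$. Add one \emph{exit map}, which takes the endpoints of $\varphi_{q_f}(\cT)$ to those of $\cD_*$ and takes $\varphi_{q_f}(v_1)$ to $\omega$. It maps the complement of $\varphi_{q_f}(\cT)$ onto $\cD_*$. Note that $\varphi_{q_f}(\cT)\subset\cD_{q_f}$. Define $\xi_m:=\varphi_{q_0}(v_m)$ and
\[
\cW:=\Big(\PP\setminus\bigcup_q\cD_q\Big)\cup\{\varphi_q(y):(q,y)\text{ is spurious}\}.
\]

By Lemma~\ref{lem:graph}(i), $\varphi_q(y)\in\cD_q$ for every regular or spurious pair. A direction outside $\cD_{q_1}$ is taken by $\varphi_{q_1}^{-1}$ into $\cI_{q_1}$, so \eqref{eq:gen} takes it to the image of a spurious pair. On a direction $\varphi_{q_1}(y)$, the map \eqref{eq:gen} follows its edge. Hence the maps \eqref{eq:gen} send $\cW$ into $\cW\cap\Omega$. By Lemma~\ref{lem:graph}(ii), $\cW$ does not meet $\varphi_{q_f}(\cT)$, so the exit map sends $\cW$ into $\cD_*\subset\cW\cap\Omega$. This proves (i).

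If $m\in\cH$, then Proposition~\ref{prop:chain} provides a path from $(q_0,v_m)$ to $(q_f,v_1)$. Following it and applying the exit map proves (ii).

For (iii), we claim that after $t'\le t$ maps the direction either lies in $\cW\cap\Omega$, or equals $\varphi_q(y)$ for a pair reached from $(q_0,v_m)$ by $t'$ edges. The maps \eqref{eq:gen} preserve this alternative, as shown above. By Lemma~\ref{lem:graph}(iii), a direction of the second kind is not in $\varphi_{q_f}(\cT)$, so the exit map sends it into $\cD_*$. The claim follows by induction, and directions of both kinds lie in $\Omega$.
\end{proof}

\section{Computability of the maximal admissible invariant set}\label{sec4}

\subsection{Re-entrant corners in the plane}

Let $\cX\subseteq\cB_{R_0}$ be a compact planar set as in Definition~\ref{def:corner}. Choose an open arc $\Omega$ such that all nonzero vectors with direction in $\Omega$ lie in $\cK_{\rm in}$. Choose a rational line $\omega$ that meets $\cK_{\rm out}$. Then $\omega\notin\Omega$. Let $\cA_0$ consist of rational matrices representing the maps of Proposition~\ref{prop:main}, together with $-I$. We scale these matrices, and the two added below, by positive rational factors so that their norms are at most $\min\{1/2,r_0/R_0\}$. Then Assumption~\ref{as1} holds, and a trajectory from $\cX$ stays in $\cB_{r_0}$ from time one on.

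\begin{theorem}\label{th:member}
Let $\cX\subset\R^2$ be compact with a re-entrant corner at the origin. There is a fixed finite set of invertible rational $2\times2$ matrices of norm at most $1/2$ for which it is undecidable whether a given $x\in\Q^2$ belongs to $\cM$.
\end{theorem}

\begin{proof}
We use $\cA_0$. Given an input $m$, compute a nonzero rational $x^m\in\cB_{r_0}$ with direction $\xi_m$. If $m\notin\cH$, then by Proposition~\ref{prop:main}(iii) all trajectories from $x^m$ stay in $\cK_{\rm in}\cap\cB_{r_0}\subseteq\cX$. If $m\in\cH$, then some trajectory reaches a nonzero point of the line $\omega$. After a change of sign by the last mode, if needed, it lies in $\cK_{\rm out}\cap\cB_{r_0}$, outside $\cX$. Thus $x^m\in\cM$ if and only if $m\notin\cH$.
\end{proof}

Theorem~\ref{th:member} leaves open the possibility that only a thin set of states is hard to classify. The next result excludes this.

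\begin{theorem}\label{th:gap}
Let $\cX\subset\R^2$ be compact with a re-entrant corner at the origin, and let $\varepsilon>0$. From an input $m$ one can compute a set $\cA_m$ of rational $2\times2$ matrices of norm at most $1/2$, consisting of a fixed set of invertible matrices and two matrices of rank one, such that:
\begin{enumerate}
\item[(i)] if $m\in\cH$, then $\cM=\{0\}$ and the sequence \eqref{eq:seq} terminates;
\item[(ii)] if $m\notin\cH$, then $\area(\cX\setminus\cM)<\varepsilon$ and the sequence \eqref{eq:seq} does not terminate.
\end{enumerate}
Consequently, no algorithm distinguishes these two cases, and termination of \eqref{eq:seq} is undecidable.
\end{theorem}

\begin{proof}
Take $\Omega$ so short that the points of $\cB_{R_0}$ with direction in $\Omega$ have area less than $\varepsilon$. Let $\cA_m$ consist of $\cA_0$ and scaled copies of the two \emph{resets} $x\mapsto x_1x^m$ and $x\mapsto x_2x^m$, with the vector $x^m$ of the previous proof.

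Let $m\in\cH$. One of the resets takes any $x\ne0$ to a nonzero point with direction $\xi_m$. From there the constraint can be violated in a number of steps bounded independently of $x$. So $\cS_t=\{0\}$ for some $t$, which proves (i).

Let $m\notin\cH$. By Proposition~\ref{prop:main}(iii), after a reset the state is always zero or has direction in $\Omega$. Hence a trajectory from $\cX$ satisfies the constraint from its first reset on, and the sets $\cS_t$ for $\cA_m$ are the same as for $\cA_0$. By Proposition~\ref{prop:main}(i), $\cM$ contains every point of $\cX$ with direction outside $\Omega$. This gives the bound on the area. Finally, for each $t$ there is $m'\in\cH$ with halting time greater than $t$. Then $x^{m'}\in\cS_t\setminus\cM$ by Proposition~\ref{prop:main}(ii) and (iii), so the sequence does not terminate.
\end{proof}

\begin{corollary}\label{cor:cert}
Let $\cX$ be as in Theorem~\ref{th:gap}, and consider stable rational planar systems, singular modes being allowed.
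\begin{enumerate}
\item[(i)] For no $c<\area(\cX)/2$ is there an algorithm that computes $\area(\cM)$ with error at most $c$.
\item[(ii)] Suppose that $\cX$ is semi-algebraic and defined over $\Q$. For every $\varepsilon>0$ there is a system with $\area(\cX\setminus\cM)<\varepsilon$ whose only nonempty semi-algebraic admissible invariant set is $\{0\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{th:gap} with $\varepsilon<\area(\cX)-2c$.

For (ii), fix the number and degrees of the polynomials describing a set, and their Boolean combination. The existence of real coefficients making this set admissible invariant with a nonzero point is a first-order statement over the reals, hence decidable \cite{Tarski}. By enumerating all such formats, we enumerate the inputs $m$ for which $\cA_m$ has such a set. None of them is in $\cH$. They cannot include all inputs outside $\cH$, since $\cH$ would then be decidable. Any remaining input outside $\cH$ gives the required system.
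\end{proof}

For the systems in (ii), invariant polytopes, ellipsoids, and sub-level sets of sum of squares or max-polynomial functions certify no nonzero state, whatever their complexity.

\subsection{Constraints that are convex at the origin}

Let $\cX$ be a finite union of convex polytopes with rational vertices, containing the origin. One can compute $r_0>0$ and a finite union $\cC$ of polyhedral cones such that
\begin{equation}\label{eq:tangent}
\cX\cap\cB_{r_0}=\cC\cap\cB_{r_0}.
\end{equation}
We call $\cC$ the \emph{tangent cone} of $\cX$.

\begin{theorem}\label{th:convex}
Let $\cX\subset\R^2$ be such a set, with a convex tangent cone. Under Assumption~\ref{as1}, $\cM$ is a finite union of convex polygons, possibly degenerate, and a semi-algebraic description of $\cM$ can be computed from $\cA$ and $\cX$.
\end{theorem}

\begin{proof}
Let $\cM_\cC$ be the set of states whose trajectories all stay in $\cC$. It is an intersection of linear pre-images of $\cC$, hence a closed convex cone, and it is invariant. Every closed convex cone in the plane has the form $\cK=\{y:g_i^\top y\le0,\ i=1,2,3\}$. Therefore $x\in\cM_\cC$ if and only if there are $g_1,g_2,g_3\in\R^2$ such that
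\[
x\in\cK,\qquad \cK\subseteq\cC,\qquad A\cK\subseteq\cK\quad\text{for all }A\in\cA .
\]
This is a first-order formula, so quantifier elimination \cite{Tarski} computes $\cM_\cC$.

Write $\cA^t$ for the set of products of length $t$. By Assumption~\ref{as1}, a search finds a length at which all products have norm at most $1/2$. From it we compute $k\ge1$ such that $A\cX\subseteq\cB_{r_0}$ for all $A\in\cA^t$ and $t\ge k$. By \eqref{eq:tangent},
\begin{equation}\label{eq:formula}
\cM=\{x: Ax\in\cX\text{ for all }A\in\cA^t,\ 0\le t<k,\ \text{ and }\ Ax\in\cM_\cC\text{ for all }A\in\cA^k\}.
\end{equation}
Both claims follow.
\end{proof}

\subsection{Lifting the constraints}

The Veronese lifting \cite{PJ} was used in \cite{AJ} to transfer algorithms from linear constraints to non-convex ones. We use it to transfer undecidability in the opposite direction.

\begin{theorem}\label{th:lift}
Let $n\ge3$, and let $\cX\subset\R^n$ be a finite union of full-dimensional convex polytopes with rational vertices, with the origin on the boundary of $\cX$.
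\begin{enumerate}
\item[(i)] There is a fixed finite set of invertible rational matrices of norm at most $1/2$ for which membership of rational points in $\cM$ is undecidable.
\item[(ii)] If $\cX$ is convex, then it is undecidable whether $\cM$ has nonempty interior, given a finite set of rational matrices of norm at most $1/2$, possibly singular.
\end{enumerate}
\end{theorem}

\begin{proof}
The tangent cone $\cC$ is a union of some, but not all, closed chambers of a rational arrangement of hyperplanes through the origin. Some wall therefore separates a chamber in $\cC$ from a chamber not in $\cC$. Choose a rational $u\ne0$ in the relative interior of this wall. There are a nonzero rational linear form $h$ with $h(u)=0$ and an open convex cone $\cN\ni u$ such that
\[
\cC\cap\cN=\{y\in\cN:h(y)\le0\}.
\]
Since $n\ge3$, we can choose a rational $u'\in\ker h$ independent of $u$, and a rational $u''$ with $h(u'')=1$. For a small rational $\eta>0$, the map
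\[
L(x):=(x_1^2+x_2^2)\,u+\eta(x_1^2-x_2^2)\,u'+\eta x_1x_2\,u''
\]
takes $\R^2\setminus\{0\}$ into $\cN$. Hence $L(x)\in\cC$ if and only if $x_1x_2\le0$. Let $\cE$ be the span of $u,u',u''$, and let $\cE'\subset\ker h$ be a rational complement of $\cE$.

Apply Proposition~\ref{prop:main} with $\Omega=(-2,-1)$ and $\omega=1$, and let $x^m$ be a rational vector with direction $\xi_m$. The map $L$ is the quadratic Veronese lifting in a basis of $\cE$. So each matrix $A$ representing a map of $\cG$ induces an invertible rational map $\hat A$ of $\cE$ with $\hat AL(x)=L(Ax)$. All modes below are scaled by positive factors to have norm at most $1/2$.

(i) Extend each $\hat A$ by the identity on $\cE'$. By Proposition~\ref{prop:main} and \eqref{eq:tangent}, a positive multiple of $L(x^m)$ in $\cB_{r_0}$ belongs to $\cM$ if and only if $m\notin\cH$.

(ii) Extend each $\hat A$ by zero on $\cE'$, and add the mode $y\mapsto-h(y)L(x^m)$. By convexity, $h\le0$ on $\cX$. If $m\in\cH$, then every $y$ with $h(y)<0$ can be sent to a positive multiple of $L(x^m)$, and then to a point with $h>0$. So $\cM\subseteq\ker h$.

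If $m\notin\cH$, let $\cZ$ be the set of planar vectors whose direction lies in $\cW\cap\Omega$ or in the forward orbit of $\xi_m$. It is invariant, has nonempty interior, and satisfies $x_1x_2<0$. Let $\cK$ be the convex cone generated by $L(\cZ)$, with the origin included. Then $\cK\setminus\{0\}\subset\cN$ and $h\le0$ on $\cK+\cE'$. Moreover, $\cK$ spans $\cE$, since a nonzero quadratic form cannot vanish on an open set. Thus $((\cK+\cE')\cap\cN)\cup\{0\}$ is a cone in $\cC$ with nonempty interior. It contains $\cK$, and every mode maps it into $\cK$. Its intersection with $\cB_{r_0}$ is admissible invariant, so $\cM$ has nonempty interior.
\end{proof}

\begin{corollary}
The classification in Table~\ref{table1} holds.
\end{corollary}

\begin{proof}
If the origin is an interior point, then \eqref{eq:formula} holds in any dimension with $\cM_\cC=\R^n$. A simple polygon has a convex tangent cone unless the origin is a reflex vertex, and a reflex vertex is a re-entrant corner. The remaining cases thus follow from Theorems~\ref{th:member}, \ref{th:convex} and~\ref{th:lift}.
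\end{proof}

\begin{remark}
The lifted system also yields small probabilistic automata, by the standard device of \cite{Turakainen}. Identify $\cE$ with the zero-sum subspace of $\R^4$, so that $h$ is the first coordinate. Extend small positive multiples of the maps $\hat A$ to $\R^4$ by fixing the uniform vector $\pi$. The resulting matrices are positive and doubly stochastic. Start from $\pi$ plus a small positive multiple of $L(x^m)$. Then the probability of the first state can exceed $1/4$ if and only if $m\in\cH$. So emptiness with a strict threshold is undecidable for a fixed automaton with four states, the initial distribution being the input. The fixed automaton of \cite{Rote} has seven states and a much smaller alphabet.
\end{remark}

\section{Examples}\label{sec5}

\begin{example}
Let $\cA=\{\operatorname{diag}(1/2,1/4)\}$ and $\cX=\{x\in[-1,1]^2:x_1+x_2\ge0\}$. Then
\[
\cS_t=\{x\in\cX:x_1+2^{-t}x_2\ge0\},
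\]
so \eqref{eq:seq} does not terminate. The tangent cone is a half-plane, and Theorem~\ref{th:convex} gives $\cM=\{x\in\cX:x_1\ge0\}$. Failure of the iteration alone is therefore no obstruction to exact computation.
\end{example}

\begin{example}
Let $\cX_\alpha=\{x:x_1^2+x_2^2\le1,\ x_1x_2\le\alpha\}$, and let $\cM_\alpha$ be the domain of attraction of a stable system in $\cX_\alpha$. For rational $\alpha>0$, the method of \cite{AJ} computes $\cM_\alpha$. These sets decrease to $\cM_0$ as $\alpha\downarrow0$, so it is natural to approximate $\cM_0$ by relaxing the constraint. However, no algorithm can select from $\cA$ a rational $\alpha>0$ with $\area(\cM_\alpha\setminus\cM_0)<1/2$. Indeed, $\cX_0$ has area $\pi/2$ and a re-entrant corner. For the systems of Theorem~\ref{th:gap} with $\varepsilon=1/2$, the computable number $\area(\cM_\alpha)$ would be less than $1/2$ for $m\in\cH$ and greater than $1$ otherwise.
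\end{example}

\section{Conclusions and future work}\label{sec6}

We determined what happens to the exact computation of the domain of attraction when the equilibrium touches the boundary of a simple polygon, or of a full-dimensional polyhedral set in higher dimension. In the plane, convexity at the equilibrium decides the question. At a re-entrant corner membership is undecidable, and with singular modes even a coarse approximation is impossible. From dimension three on, one active linear constraint is enough for undecidability.

The construction uses a fixed but large number of modes, and we have not estimated the size of their entries. It remains open whether two planar modes suffice, and whether Theorem~\ref{th:gap} holds with invertible modes only. The planar results also leave out some constraint sets, among them those with a cusp at the origin, or with a curved boundary of interior angle at most $\pi$.

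\begin{thebibliography}{99}

\bibitem{AJ}
N.~Athanasopoulos and R.~M. Jungers.
\newblock Computing the domain of attraction of switching systems subject to non-convex constraints.
\newblock arXiv:1510.07483, 2015.

\bibitem{BO}
G.~Bitsoris and S.~Olaru.
\newblock Further results on the linear constrained regulation problem.
\newblock In {\em 21st IEEE Mediterranean Conference on Control and Automation}, pages 824--830, 2013.

\bibitem{BM}
F.~Blanchini and S.~Miani.
\newblock {\em Set-Theoretic Methods in Control}.
\newblock Birkh\"auser, 2008.

\bibitem{BC}
V.~D. Blondel and V.~Canterini.
\newblock Undecidable problems for probabilistic automata of fixed dimension.
\newblock {\em Theory of Computing Systems}, 36:231--245, 2003.

\bibitem{COSW}
T.~Colcombet, J.~Ouaknine, P.~Semukhin, and J.~Worrell.
\newblock On reachability problems for low-dimensional matrix semigroups.
\newblock arXiv:1902.09597, 2019.

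\bibitem{GT}
E.~G. Gilbert and K.~T. Tan.
\newblock Linear systems with state and control constraints: the theory and application of maximal output admissible sets.
\newblock {\em IEEE Transactions on Automatic Control}, 36(9):1008--1020, 1991.

\bibitem{Minsky}
M.~L. Minsky.
\newblock {\em Computation: Finite and Infinite Machines}.
\newblock Prentice-Hall, 1967.

\bibitem{Monniaux}
D.~Monniaux.
\newblock The existence of polyhedral invariants is undecidable for linear systems.
\newblock arXiv:2609.31146, 2026.

\bibitem{PJ}
P.~A. Parrilo and A.~Jadbabaie.
\newblock Approximation of the joint spectral radius using sum of squares.
\newblock {\em Linear Algebra and its Applications}, 428(10):2385--2402, 2008.

\bibitem{QSDL}
T.~Quartz, I.~O. Shevchenko, H.~De~Sterck, and J.~Liu.
\newblock Mortality is undecidable for $2\times2$ integer matrices.
\newblock arXiv:2611.06562, 2026.

\bibitem{Rote}
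G.~Rote.
\newblock Probabilistic finite automaton emptiness is undecidable for a fixed automaton.
\newblock In {\em Mathematical Foundations of Computer Science}, 2025.

\bibitem{Tarski}
A.~Tarski.
\newblock {\em A Decision Method for Elementary Algebra and Geometry}.
\newblock RAND Corporation, 1948.

\bibitem{Turakainen}
P.~Turakainen.
\newblock Generalized automata and stochastic languages.
\newblock {\em Proceedings of the American Mathematical Society}, 21:303--309, 1969.

\bibitem{WJO}
Z.~Wang, R.~M. Jungers, and C.~J. Ong.
\newblock Computation of the maximal invariant set of discrete-time linear systems subject to a class of non-convex constraints.
\newblock arXiv:1912.09727, 2019.

\end{thebibliography}

\end{document}
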